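\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\rd}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp lower bounds and oblique stencils for preconditioning symmetric two-dimensional space-fractional diffusion equations with few diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discretized space-fractional diffusion equations have dense matrices, which are often preconditioned by matrices with few nonzero diagonals. Moghaderi, Dehghan, Donatelli and Mazza proposed five diagonals for the two-dimensional CN-WSGD scheme. We ask how small the condition number can be made by any symmetric positive definite preconditioner with at most $2k+1$ nonzero diagonals. Here $k$ is fixed, while the positions and the entries of the diagonals are free. In each direction, the left and right diffusion coefficients are equal and constant.

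Using the geometry of numbers, we prove a lower bound for all orders $\alpha,\beta\in(1,2)$ and all step sizes. Up to a constant factor, it can always be reached with one more pair of diagonals. When the two mesh ratios are comparable, we find the exact order of the best condition number for every $k$, $\alpha$ and $\beta$. The exponent has three regimes, one of which occurs only for odd $k$. When $\alpha\ne\beta$ and the space and time steps are comparable, we find the exact order for all sufficiently large $k$. The optimal stencils generally use oblique offsets, and Kronecker sums of one-dimensional preconditioners can miss the optimum by a power of the mesh ratio.
\end{abstract}

\noindent\textbf{Keywords:} fractional diffusion equations; two-level Toeplitz matrices; sparse preconditioners; lower bounds; successive minima

\section{Introduction}
Space-fractional diffusion equations (FDEs) model transport by long jumps. In two dimensions the jumps along the two axes may have different orders $\alpha,\beta\in(1,2)$. A standard second order discretization is the CN-WSGD scheme of Tian, Zhou and Deng \cite{TZD}, which uses Crank--Nicolson in time and weighted and shifted Gr\"unwald differences in space. Every time step leads to a dense linear system, whose conditioning is governed by the mesh ratios
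\[
r=\frac{\Delta t}{2h_x^\alpha},\qquad s=\frac{\Delta t}{2h_y^\beta}.
\]

Band preconditioners give bounded condition numbers for Toeplitz matrices whose nonnegative symbol has finitely many zeros of even order \cite{Chan}. They are also popular for FDEs, although the zero then has fractional order. Tridiagonal preconditioners were studied in \cite{DMS}, and wider bands in \cite{JLZ,DKMT,ADMST}. It is well understood that a fixed band Toeplitz symbol cannot match a fractional zero \cite{DMS,ADMST}. Moghaderi, Dehghan, Donatelli and Mazza \cite[Section 4.3]{MDDM} point out this obstruction in two dimensions. They propose a shifted Laplacian with five diagonals, and state a growth rate for the resulting condition number.

This leaves open how much can be gained by choosing the diagonals differently. They may move away from the main diagonal as the mesh is refined, couple grid points in oblique directions, and carry nonconstant entries of either sign. Other known results concern different classes. Dense $\tau$ preconditioners give bounded condition numbers for Riesz FDEs at cost $O(N\log N)$, with $N$ the matrix size \cite{HLNS}. The negative results of \cite{NSV} are about matrix algebras. Spectral sparsification \cite{BSS} controls the number of nonzero entries but not the number of diagonals, and its version for abelian Cayley graphs \cite{BKMT} lets the number of generators grow with the group. We know of no earlier determination of the best order that a fixed number of diagonals can reach in two dimensions.

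In this paper we study this question for symmetric matrices. Let $K_k$ be the best condition number obtainable with a symmetric positive definite (SPD) preconditioner having at most $2k+1$ nonzero diagonals. Let $\alpha\le\beta$ and put
\begin{equation}\label{omega}
\omega_1=\frac2\alpha-1,\qquad \omega_2=\frac2\beta-1,\qquad \omega=\omega_1+\omega_2 .
\end{equation}
For fixed $k\ge1$, and up to factors independent of the step sizes, we prove the following.
\begin{enumerate}
\item[1)] For all step sizes, $K_k\gtrsim L_k\gtrsim K_{k+1}$ (Theorem \ref{thm:all}), where
\begin{equation}\label{Lk}
L_k=\max\Big\{1,\ r^{\frac{\omega_1}{k+\omega_1}},\ s^{\frac{\omega_2}{k+\omega_2}},\ (r^{\omega_1}s^{\omega_2})^{\frac1{k+\omega}}\Big\}.
\end{equation}
\item[2)] If $s\asymp r>1$, then $K_k\asymp r^{\rho_k}$ (Theorem \ref{thm:equal}), where
\begin{equation}\label{rho}
\rho_k=\max\Big\{\frac{\omega_1}{k-1+\omega_1},\ \frac{\omega}{k+\omega},\ \frac{1+\omega}{k+1+\omega+\lfloor k/2\rfloor/\omega_2}\Big\}.
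\end{equation}
Preconditioners that couple points only along grid lines miss this order precisely when $k\omega_2/\omega$ is a noninteger larger than $1$ (Corollary \ref{cor:cross}).
\item[3)] If $\alpha\neq\beta$ and $h_x\asymp h_y\asymp\Delta t$, as in the experiments of \cite{MDDM}, then $K_k\asymp L_k$ for all $k$ beyond a threshold depending on $\alpha$ and $\beta$ (Theorem \ref{thm:large} and Example 3).
\end{enumerate}
In particular, for constant coefficients and for the orders and steps tested in \cite{MDDM}, the shifted Laplacian has optimal order among SPD matrices with five diagonals. The growth rate stated for it there needs a correction, which we give.

The lower bounds rest on a reduction to stencils with positive weights, followed by a study of the successive minima of a lattice attached to the stencil. Two ideas are borrowed. Pointwise estimates in translation invariant spaces are obtained by averaging, in the spirit of Borwein and Erd\'elyi \cite{BE}. The use of Minkowski's second theorem on Bohr sets comes from additive combinatorics \cite[Section 4.4]{TV}.

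Section \ref{sec:setting} fixes the setting. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} constructs the matching preconditioners and collects the theorems. Three examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:concl} lists what remains open.

\section{Problem setting: the CN-WSGD matrix and preconditioners with few diagonals}\label{sec:setting}
On a rectangle $\Omega$ and for $0<t\le T$, consider
\[
\frac{\partial u}{\partial t}=d\Big(\frac{\partial^\alpha u}{\partial_+x^\alpha}+\frac{\partial^\alpha u}{\partial_-x^\alpha}\Big)+e\Big(\frac{\partial^\beta u}{\partial_+y^\beta}+\frac{\partial^\beta u}{\partial_-y^\beta}\Big)+f,
\]
with Riemann--Liouville derivatives, homogeneous Dirichlet conditions and constants $d,e>0$. We use a uniform grid with $N=n_1n_2$ interior points and a time step $\Delta t\le T$. The grid point $i=(i_1,i_2)$ has index $i_1+n_1(i_2-1)$.

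Symbols are functions on $\T^2=\R^2/\Z^2$. The two-level Toeplitz matrix $T_N(g)$ has entries $\hat g(i-j)$, and $g\le g'$ implies $T_N(g)\le T_N(g')$ as quadratic forms. By \cite[Section 3.1]{MDDM}, the CN-WSGD matrix is
\[
A=T_N\big(1+r\,d\,q_\alpha(2\pi\theta_1)+s\,e\,q_\beta(2\pi\theta_2)\big),\qquad
q_\gamma(\xi)=-\operatorname{Re}\big[(2-\gamma+\gamma {\rm e}^{-\mathbf i\xi})(1-{\rm e}^{\mathbf i\xi})^\gamma\big].
\]
This is $r$ times the matrix called $\mathcal M^{(m)}_{(\alpha,\beta),N}$ in that paper.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k,\alpha,\beta,d,e,\Omega,T$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The distance from $t\in\R$ to $\Z$ is $\|t\|$. We set
\[
F(\theta)=r\|\theta_1\|^\alpha+s\|\theta_2\|^\beta,\qquad\text{so that}\qquad F(\theta+\varphi)\le2F(\theta)+2F(\varphi).
\]

\begin{pro}\label{pro:equiv}
As quadratic forms, $A\asymp T_N(1+F)$.
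\end{pro}
\begin{proof}
The function $q_\gamma$ is even. For $\xi\in[0,\pi]$ and $\phi=(\pi-\xi)/2$,
\[
q_\gamma(\xi)=\big(2\sin\tfrac\xi2\big)^\gamma\big[\gamma\cos((2-\gamma)\phi)-(2-\gamma)\cos(\gamma\phi)\big].
\]
Since $0\le(2-\gamma)\phi\le\gamma\phi\le\pi$, the bracket lies between $2(\gamma-1)\cos((2-\gamma)\pi/2)>0$ and $2$.
\end{proof}

\begin{rem}
No other property of $A$ will be used. For instance, let $d$ and $e$ be multiplied by a common function $a(x,y)$ lying between two positive constants. After each row is divided by the value of $a$, the matrix is SPD and Proposition \ref{pro:equiv} holds. All our results apply to this scaled matrix, with constants that also depend on the bounds for $a$.
\end{rem}

\begin{definition}
Let $\mathcal D_k$ be the set of real SPD matrices of order $N$ with at most $2k+1$ nonzero diagonals. We put
\[
\cond(P,A)=\frac{\lambda_{\max}(P^{-1}A)}{\lambda_{\min}(P^{-1}A)},\qquad K_k=\inf_{P\in\mathcal D_k}\cond(P,A).
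\]
\end{definition}

Proposition \ref{pro:red} below reduces the estimation of $K_k$ to a problem in which the two directions can be exchanged. Hence the convention $\alpha\le\beta$, that is $\omega_1\ge\omega_2$, is no restriction.

\section{Spectral analysis of the preconditioned matrix}\label{sec:lower}
We first show that nonconstant entries and mixed signs gain at most a constant factor. We then bound what a stencil with positive weights can achieve, for arbitrary and for equal mesh ratios.

\subsection{Reduction to positive stencils}
\begin{definition}
A \emph{stencil} $\mathcal V$ is a finite list of nonzero vectors $v_j=(v_{j1},v_{j2})\in\Z^2$. With the convention $1/0=\infty$, we associate with it
\[
w_j=\min\Big\{\frac r{|v_{j1}|^{\alpha}},\frac s{|v_{j2}|^{\beta}}\Big\},\qquad Q(\theta)=\sum_jw_j\|v_j\cdot\theta\|^2,\qquad
P_{\mathcal V}=T_N\Big(1+\sum_jw_j(1-\cos2\pi v_j\cdot\theta)\Big).
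\]
For $\kappa\ge1$, the stencil is \emph{$\kappa$-admissible} if $F\le\kappa(1+Q)$ on $\T^2$.
\end{definition}

We need a classical kernel. For an integer $m\ge1$ let
\[
g^{(m)}_i=\sqrt{\tfrac2{m+1}}\,\sin\tfrac{\pi i}{m+1}\quad(1\le i\le m),\qquad \Phi_m(t)=\Big|\sum_ig^{(m)}_i{\rm e}^{2\pi\mathbf i\,it}\Big|^2 .
\]
Then $\Phi_m$ is even, has mean one and has degree less than $m$. We have $\int_0^1\sin^2(\pi t)\Phi_m=\sin^2\frac{\pi}{2(m+1)}$, so $\int_0^1\|t\|^2\Phi_m\le m^{-2}$. For $|t|\le1/(4m)$ we have $\Phi_m(t)\ge\frac12(\sum_i g^{(m)}_i)^2\ge m/4$. By H\"older's inequality, $\Psi(\theta)=\Phi_{m_1}(\theta_1)\Phi_{m_2}(\theta_2)$ satisfies $\int F\Psi\le c:=rm_1^{-\alpha}+sm_2^{-\beta}$. Therefore
\begin{equation}\label{conv}
\tfrac12F-c\le F*\Psi\le2F+2c .
\end{equation}

\begin{lem}\label{lem:pos}
Let $v_1,\dots,v_k$ be a stencil and let $p(\theta)=c_0+\sum_{j=1}^kc_j\cos2\pi v_j\cdot\theta$, with real $c_j$ of any sign. If $0\le p\le\sigma+F$ for some $\sigma>0$, then $p\le C_k(\sigma+Q)$, where $C_k$ depends only on $k$.
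\end{lem}
\begin{proof}
We use induction on $k$. For $k=0$ we have $p=p(0)\le\sigma$. Let $k\ge1$ and let $w_k$ be the smallest weight. Take $\Psi$ with $m_1=\lceil(r/w_k)^{1/\alpha}\rceil$ and $m_2=\lceil(s/w_k)^{1/\beta}\rceil$. Either $|v_{k1}|=m_1$ or $|v_{k2}|=m_2$, so the frequency $v_k$ is absent from $p*\Psi$. By \eqref{conv}, $0\le p*\Psi\le2(\sigma+2w_k+F)$. The induction hypothesis gives $p*\Psi\lesssim\sigma+w_k+Q$.

Next we show that $p\lesssim p*\Psi$. The real span of $1$, $\cos2\pi v_j\cdot\theta$ and $\sin2\pi v_j\cdot\theta$ is translation invariant and has dimension at most $2k+1$. Give it the norm $|B|^{-1}\int_B|g|$, where $B=\{|\theta_1|\le\frac1{8m_1},\,|\theta_2|\le\frac1{8m_2}\}$. By Auerbach's lemma, a finite dimensional normed space has a basis of unit vectors $g_i$ whose coordinate functionals have norm one. At some $\varphi\in B$ we have $\sum_i|g_i(\varphi)|\le2k+1$. Thus $|g(\varphi)|\le(2k+1)|B|^{-1}\int_B|g|$ for every $g$ in the space. Apply this to $g=p(\cdot+\theta-\varphi)$. Since $p\ge0$ and $\Psi\ge1/(256|B|)$ on $2B$, we get $p\le256(2k+1)\,p*\Psi$. Hence
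\begin{equation}\label{crude}
p\lesssim\sigma+w_k+Q .
\end{equation}

It remains to remove $w_k$. Fix $\theta$ and define $\varepsilon>0$ by $\varepsilon^2w_k=\sigma+Q(\theta)$. If $\varepsilon\ge1/4$, then \eqref{crude} suffices. Let $\varepsilon<1/4$. We have $\|v_j\cdot\theta\|\le\varepsilon$ for all $j$. Since $Q(l\theta)\le l^2Q(\theta)$ for $l\in\Z$, \eqref{crude} gives
\[
0\le p(l\theta)\lesssim w_k(1+\varepsilon^2l^2).
\]
Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $H$ be the $1$-periodic function equal to $(\cos2\pi t-1)\chi(t/\varepsilon)$ on $[-\frac12,\frac12]$. Its $i$-th derivative is $O(\varepsilon^{2-i})$ for $0\le i\le4$, and its support has length at most $4\varepsilon$ per period. So $|\hat H(l)|\lesssim\varepsilon^3(1+\varepsilon|l|)^{-4}$, and
\[
p(\theta)-p(0)=\sum_{j=1}^kc_jH(v_j\cdot\theta)=\sum_{l\in\Z}\hat H(l)\,p(l\theta)\lesssim\varepsilon^2w_k=\sigma+Q(\theta).
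\]
As $p(0)\le\sigma$, the proof is complete.
\end{proof}

\begin{pro}\label{pro:red}
\begin{enumerate}
\item[(i)] If $\mathcal V$ is $\kappa$-admissible and has at most $k$ vectors, then $P_{\mathcal V}\in\mathcal D_k$ and $\cond(P_{\mathcal V},A)\lesssim\kappa$.
\item[(ii)] For every $P\in\mathcal D_k$ there is a $\kappa$-admissible stencil with at most $k$ vectors and $\kappa\lesssim\cond(P,A)$. Each of its vectors is a difference $i-j$ of grid points with $P_{ij}\neq0$.
\end{enumerate}
\end{pro}
\begin{proof}
(i) The vector $v_j$ contributes only to the diagonals $\pm(v_{j1}+n_1v_{j2})$. The symbol of $P_{\mathcal V}$ is $\asymp1+Q$. Moreover $Q\le2kF$, because
\[
\|v_j\cdot\theta\|^2\le2\|v_{j1}\theta_1\|^2+2\|v_{j2}\theta_2\|^2\le2|v_{j1}|^\alpha\|\theta_1\|^\alpha+2|v_{j2}|^\beta\|\theta_2\|^\beta .
\]
By Proposition \ref{pro:equiv}, $P_{\mathcal V}\lesssim A\lesssim\kappa P_{\mathcal V}$.

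(ii) Scale $P$ so that $P\le A\le\cond(P,A)P$. Take $m_1=\lceil n_1/2\rceil$ and $m_2=n_2$. Let $u_\theta$ have entries $g^{(m_1)}_{i_1}g^{(m_2)}_{i_2}{\rm e}^{2\pi\mathbf i\,i\cdot\theta}$ for $i_1\le m_1$, and zero elsewhere. Since $\Delta t\le T$, the number $c$ in \eqref{conv} is $\lesssim1$. Hence
\[
u_\theta^*Au_\theta\asymp1+(F*\Psi)(\theta)\asymp1+F(\theta).
\]
The function $p(\theta)=u_\theta^*Pu_\theta$ is a nonnegative cosine polynomial. Its frequencies are differences $v=i-j$ with $P_{ij}\ne0$ and $|v_1|<n_1/2$. On such vectors the map $v\mapsto v_1+n_1v_2$ is injective, so there are at most $k$ pairs $\pm v$ of nonzero frequencies. As $p\lesssim1+F$, Lemma \ref{lem:pos} gives $p\lesssim1+Q$. Thus $1+F\lesssim\cond(P,A)(1+Q)$.
\end{proof}

\subsection{Arbitrary mesh ratios case}
In the rest of this section $r$ and $s$ are arbitrary positive numbers. We call a $\kappa$-admissible stencil \emph{reduced} if all $w_j>8$ and $\min\{r,s\}>16\kappa$. Consider a $\kappa$-admissible stencil with at most $k$ vectors, and suppose that
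\begin{equation}\label{big}
\min\{r,s\}>16(2k+1)\kappa .
\end{equation}
The vectors with $w_j\le8$ contribute at most $2k$ to $Q$. Deleting them and multiplying $\kappa$ by $2k+1$ gives a reduced stencil. The inequalities that we shall prove under \eqref{big} become weaker as $k$ grows. It is therefore enough to prove them for reduced stencils with exactly $k$ vectors.

Let $V$ be the $k\times2$ matrix with rows $v_j$. We give $\R^k$ the Euclidean norm $|z|_w^2=\sum_jw_jz_j^2$, so that
\[
Q(\theta)=\min_{z\in\Z^k}|V\theta-z|_w^2 .
\]
Let $S=\{\theta\in\T^2:Q(\theta)\le2\}$ and let $|S|$ be its area. We use Minkowski's second theorem in the following form \cite[Chapter VIII]{Cas}: a Euclidean lattice of rank $m$ contains $m$ linearly independent vectors whose lengths have product at most $C_m$ times the covolume.

\begin{lem}\label{lem:lattice}
For a reduced stencil with $k$ vectors we have $k\ge2$. There are numbers $0<\mu_1\le\dots\le\mu_{k-2}$, vectors $z^i\in\Z^k$ and points $\theta^i\in[-\frac12,\frac12]^2$ such that, with $\nu_i=9\kappa(1+\mu_i)$:
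\begin{enumerate}
\item[(i)] $z^1,\dots,z^{k-2}$ and the two columns of $V$ form a basis of $\R^k$;
\item[(ii)] $|z^i-V\theta^i|_w^2=\mu_i$ and $F(\theta^i)\le\nu_i/9$;
\item[(iii)] $z^i_j=0$ whenever $w_j>\nu_i$;
\item[(iv)] $\prod_{i=1}^{k-2}\nu_i\lesssim\kappa^{k-2}|S|^2\prod_{j=1}^kw_j$.
\end{enumerate}
\end{lem}
\begin{proof}
The zeros of $Q$ form a subgroup of $\T^2$. On it $F\le\kappa$, and so $\|\theta_1\|,\|\theta_2\|<1/4$. Such a subgroup is trivial. Hence $V$ has rank two and $\Z^k\cap V\R^2=V\Z^2$.

Let $D$ be the Gram determinant of the columns of $V$. The orthogonal projection $\Lambda$ of $\Z^k$ on $(V\R^2)^\perp$ is a lattice of rank $k-2$ with squared covolume $D^{-1}\prod_jw_j$. Minkowski's theorem gives independent vectors $\zeta^i\in\Lambda$ with
\begin{equation}\label{mink}
\prod_i\mu_i\lesssim D^{-1}\prod_jw_j,\qquad\mu_i=|\zeta^i|_w^2 .
\end{equation}
Order them by length and lift them to $z^i=V\theta^i+\zeta^i\in\Z^k$ with $\theta^i\in[-\frac12,\frac12]^2$. Then (i) holds. So does (ii), because $Q(\theta^i)\le\mu_i$.

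Let $w_j>\nu_i$. Both $|v_{j1}\theta^i_1|^\alpha$ and $|v_{j2}\theta^i_2|^\beta$ are at most $F(\theta^i)/w_j<1/9$. Also $|\zeta^i_j|^2\le\mu_i/w_j<1/9$. The integer $z^i_j$ is thus a sum of three numbers of modulus less than $1/3$, which proves (iii).

For each $\zeta\in\Lambda$ with $|\zeta|_w\le1$, choose $\theta^\zeta$ with $V\theta^\zeta+\zeta\in\Z^k$. The ellipse $\theta^\zeta+\{\varphi:|V\varphi|_w\le1\}$ has area $\pi D^{-1/2}$, and $Q\le2$ on it. These ellipses project injectively and disjointly into $\T^2$. Indeed, if $\theta^\zeta+\varphi\equiv\theta^{\zeta'}+\varphi'$ modulo $\Z^2$, then $V(\varphi'-\varphi)+\zeta-\zeta'$ is an integer vector of squared norm at most $8<\min_jw_j$. It is zero, so $\zeta=\zeta'$ and $\varphi=\varphi'$.

The vectors $\sum_ia_i\zeta^i$ with integers $|a_i|\le1/(k\sqrt{\mu_i})$ show that there are $\gtrsim\prod_i(1+1/\mu_i)^{1/2}$ such ellipses. Hence $|S|^2\gtrsim D^{-1}\prod_i(1+\mu_i)/\mu_i$. Together with \eqref{mink}, this gives (iv).
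\end{proof}

\begin{pro}\label{pro:lower}
Consider a $\kappa$-admissible stencil with at most $k$ vectors.
\begin{enumerate}
\item[(a)] If \eqref{big} holds, then
\[
(r/\kappa)^{\omega_1}(s/\kappa)^{\omega_2}\lesssim\kappa^k,\qquad(r/\kappa)^{\omega_1}\lesssim\kappa^{k-1},\qquad(s/\kappa)^{\omega_2}\lesssim\kappa^{k-1}.
\]
\item[(b)] Let $k_i$ be the number of vectors with nonzero $i$-th component. Then, with or without \eqref{big},
\[
(r/\kappa)^{\omega_1}\lesssim\kappa^{k_1},\qquad(s/\kappa)^{\omega_2}\lesssim\kappa^{k_2}.
\]
\end{enumerate}
\end{pro}
\begin{proof}
(a) Assume that the stencil is reduced and has $k$ vectors. The first column of $V$ is supported on indices with $w_j\le r$. The second is supported on indices with $w_j\le w_*$, where $w_*=\max\{w_j:v_{j2}\neq0\}\le s$. The determinant of the basis in Lemma \ref{lem:lattice}(i) has a nonzero term in its permutation expansion. By (iii), this term yields $\prod_jw_j\le rw_*\prod_i\nu_i$. Then (iv) gives
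\begin{equation}\label{key}
1\lesssim\kappa^{k-2}\,r\,w_*\,|S|^2 .
\end{equation}
Since $F\le3\kappa$ on $S$, we have
\begin{equation}\label{area}
|S|^2\lesssim(\kappa/r)^{1+\omega_1}(\kappa/s)^{1+\omega_2},
\end{equation}
and the first inequality follows.

Now take $j$ with $w_j=w_*$ and $v_{j2}\ne0$. For each $\theta_1$, the set of $\theta_2$ with $w_*\|v_j\cdot\theta\|^2\le2$ has measure at most $2(2/w_*)^{1/2}$. Hence also $|S|^2\lesssim(\kappa/r)^{1+\omega_1}/w_*$, and \eqref{key} gives the second inequality. We have not used $\alpha\le\beta$, so the third follows by symmetry.

(b) By symmetry it suffices to treat $r$. Enlarging $\kappa$ by a constant factor, assume $\kappa>32(2k+3)$. We may also assume $r>32(2k+3)\kappa$, since otherwise the claim is trivial. Replace $s$ by $s'=\kappa^{2/(2-\beta)}\ge\kappa^2$. Take the stencil formed by $(0,1)$ and the $k_1$ nonzero vectors $(v_{j1},0)$, and let $Q'$ be its function. Admissibility of the original stencil at $(\theta_1,0)$ gives $r\|\theta_1\|^\alpha\le\kappa(1+Q'(\theta))$. Moreover
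\[
s'\|\theta_2\|^\beta=\kappa\,(s'\|\theta_2\|^2)^{\beta/2}\le\kappa(1+Q'(\theta)).
\]
So the new stencil is $2\kappa$-admissible, has $k_1+1$ vectors and satisfies \eqref{big}. Apply the second inequality of (a).
\end{proof}

\subsection{Equal mesh ratios case}
For odd $k$ there is a further obstruction. Roughly, the numbers $\nu_i$ and $\nu_{i+2}$ can be far apart only at the price of a loss in the area estimate.

\begin{pro}\label{pro:parity}
Let $r=s$. If a $\kappa$-admissible stencil has at most $k$ vectors and \eqref{big} holds, then
\[
(r/\kappa)^{1+\omega}\lesssim\kappa^{\,k+\lfloor k/2\rfloor/\omega_2}.
\]
\end{pro}
\begin{proof}
Assume that the stencil is reduced and has $k$ vectors. For even $k$ the claim follows from $(r/\kappa)^\omega\lesssim\kappa^k$, because $\omega\ge2\omega_2$. So let $k=2\ell+1$.

Order the weights as $w_1\le\dots\le w_k\le r$. Replace each $\nu_i$ of Lemma \ref{lem:lattice} by $\min\{\nu_i,r\}$, which preserves (iii) and (iv). Put $\nu_0=9\kappa$ and $\nu_{k-1}=\nu_k=r$. The independent vectors $z^1,\dots,z^i$ are supported on $\{j:w_j\le\nu_i\}$. Hence $w_i\le\nu_i$, and this also holds for $i=k-1,k$. Let $E=\bigcup_{j=1}^k[w_j,\nu_j]$. By (iv) and \eqref{area},
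\begin{equation}\label{loss}
\int_E\frac{d\lambda}\lambda\le\sum_{j=1}^k\log\frac{\nu_j}{w_j}\le k\log\kappa-\omega\log\frac r\kappa+O(1).
\end{equation}
We claim that, for a large enough constant $C$,
\begin{equation}\label{cover}
\{\lambda:\ C\kappa^{1/\omega_2}\nu_i\le\lambda\le\nu_{i+2}\}\subset E,\qquad0\le i\le k-3 .
\end{equation}
Using \eqref{cover} for $i=0,2,\dots,2\ell-2$, we obtain
\[
\log\frac r{9\kappa}=\log\frac{\nu_{2\ell}}{\nu_0}\le\frac\ell{\omega_2}\log\kappa+\int_E\frac{d\lambda}\lambda+O(1).
\]
With \eqref{loss}, this proves the proposition.

To prove \eqref{cover}, suppose that some $\lambda$ in the stated range is not in $E$. Let $m$ be the number of indices $j\ge1$ with $\nu_j<\lambda$. Then $m\in\{i,i+1\}$, and $w_j>\lambda$ for $j>m$. By (i) and (iii), the vectors $z^1,\dots,z^m$ span the space of the first $m$ coordinates. So there are linear functionals $\tau_1,\dots,\tau_m$ on $\R^2$ with
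\[
y(\theta):=V\theta-\sum_{j\le m}\tau_j(\theta)z^j=(0,\dots,0,\ v_{m+1}\cdot\theta,\dots,v_k\cdot\theta).
\]
Choose a line through the origin, on which $\tau_{i+1}$ vanishes if $m=i+1$. Take $\theta$ on it with $r|\theta_1|^\alpha+r|\theta_2|^\beta=C_1\nu_i$. The constant $C_1\ge1$ is fixed below, and $C\ge4C_1$ is chosen afterwards. Then $C_1\nu_i\le\lambda/4\le r/4$, so $\theta\in[-\frac12,\frac12]^2$ and $F(\theta)=C_1\nu_i$.

For $j>m$ we have $F(\theta)/w_j<1$, and so $|v_j\cdot\theta|\le2(F(\theta)/w_j)^{1/\beta}$. Thus, if $C$ is large enough in terms of $C_1$,
\[
|y(\theta)|_w^2\le4kF(\theta)\big(F(\theta)/\lambda\big)^{\omega_2}\le4kC_1(C_1/C)^{\omega_2}\,\frac{\nu_i}\kappa\le\frac{\nu_i}\kappa .
\]
For $1\le j\le i$ write $\tau_j(\theta)=a_j-f_j$ with $a_j\in\Z$ and $|f_j|\le\frac12$. Put $\varphi=\theta+\sum_{j\le i}f_j\theta^j$. Then
\[
V\varphi-\sum_{j\le i}a_jz^j=y(\theta)-\sum_{j\le i}f_j(z^j-V\theta^j).
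\]
As $\nu_i<r$, the numbers $\nu_1,\dots,\nu_i$ were not truncated. Hence $\mu_j\le\nu_i/\kappa$ and $F(f_j\theta^j)\le F(\theta^j)\le\nu_i$ for $j\le i$. It follows that $Q(\varphi)\le k^2\nu_i/\kappa$, and admissibility gives $F(\varphi)\le(k^2+1)\nu_i$. Therefore $F(\theta)\le C_2\nu_i$, with $C_2$ depending only on $k$. The choice $C_1>C_2$ gives a contradiction.
\end{proof}

\section{Optimal preconditioners}\label{sec:upper}
We now construct stencils that match these bounds. The matrices $P_{\mathcal V}$ are two-level Toeplitz, strictly diagonally dominant M-matrices. Fix $\kappa>1$ and write
\[
r=\kappa^{1+U_1},\quad s=\kappa^{1+U_2},\qquad M_1(t)=\kappa^{(U_1-t)/\alpha},\quad M_2(t)=\kappa^{(U_2-t)/\beta}.
\]
For $a\ge1$ let $\rd a=\max\{1,\lfloor a/4\rfloor\}$, so that $a/8\le\rd a\le a$.

Points with $F(\theta)\le\kappa$ satisfy the admissibility inequality automatically. In all proofs of this section we therefore take $\theta\in[-\frac12,\frac12]^2$ with $F(\theta)=\kappa^{1+t}$ and $t\ge0$. We put
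\[
X=M_1(t)|\theta_1|,\qquad Y=M_2(t)|\theta_2|,\qquad\text{so that}\quad X^\alpha+Y^\beta=1 .
\]
A stencil is $O(\kappa)$-admissible if at all such points
\begin{equation}\label{goal}
Q(\theta)\gtrsim\kappa^t .
\end{equation}

\subsection{Stencils along the axes}
Since $X\le1$, we have
\begin{equation}\label{small}
\rd a|\theta_1|\le\max\{\tfrac14,|\theta_1|\}\qquad\text{for }1\le a\le M_1(t).
\end{equation}
Suppose that the stencil contains $(\rd{M_1(\tau)},0)$, where $\tau\le U_1$. This vector has weight at least $\kappa^{1+\tau}$. By \eqref{small} and $2/\alpha=1+\omega_1$,
\begin{equation}\label{single}
Q(\theta)\gtrsim\kappa^{\,t+1-\omega_1(\tau-t)}X^2\ge\kappa^tX^2\qquad\text{if }\ \tau-1/\omega_1\le t\le\tau .
\end{equation}
The same two statements hold in the second direction, with $M_2,U_2,\omega_2,Y$.

\begin{lem}\label{lem:cross}
For integers $k_1,k_2\ge0$, let $\mathcal C(k_1,k_2)$ consist of the vectors
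\[
(\rd{M_1(U_1-j/\omega_1)},0),\quad0\le j<k_1,\qquad\qquad(0,\rd{M_2(U_2-j/\omega_2)}),\quad0\le j<k_2 .
\]
Then \eqref{goal} holds for $t\ge\max\{U_1-k_1/\omega_1,\ U_2-k_2/\omega_2\}$. In particular, the stencil is $O(\kappa)$-admissible if $k_1\ge\omega_1U_1$ and $k_2\ge\omega_2U_2$.
\end{lem}
\begin{proof}
If $X^\alpha\ge\frac12$, then $F(\theta)\le2r|\theta_1|^\alpha<r$. So $t<U_1$, and \eqref{single} applies to one of the horizontal vectors. The case $Y^\beta\ge\frac12$ is symmetric.
\end{proof}

\subsection{Oblique stencils}
Up to constant factors in $\kappa$, the first inequality of Proposition \ref{pro:lower}(a) says $\omega_1U_1+\omega_2U_2\le k$. Lemma \ref{lem:cross} has to round the two terms up separately. Oblique vectors can avoid this rounding. Their slopes are encoded by the following paths.

Let $\eta=\omega_2/\omega_1\in(0,1]$. For $b,b'\in[0,1]$ we write $b\to b'$ if
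\begin{equation}\label{step}
\eta(1-b')\le b\le\min\{b'+\eta,\ (1-b')/\eta\}.
\end{equation}
Let $R_J$ be the set of $b$ for which there is a path $b=b_1\to\dots\to b_{J+1}=0$. The constraints are linear, so $R_J$ is an interval.

\begin{lem}\label{lem:path}
\begin{enumerate}
\item[(i)] If $J\eta\ge1$, and either $J$ is odd or $J(1-\eta)\ge2\eta$, then $1\in R_J$.
\item[(ii)] If $\eta<1$ and $J\ge J_0+1$, where $J_0=\max\{1/\eta,\ 2\eta/(1-\eta)\}$, then $R_J=[0,1]$.
\end{enumerate}
\end{lem}
\begin{proof}
We always have $1\to1-\eta$, $\eta\to0$ and $0\to1$.

(i) Suppose first that $\eta\le\frac12$. If $b,b'\in[\eta,1-\eta]$ and $b-b'\le\eta$, then $b\to b'$. Since $1-2\eta\le(J-2)\eta$, we can go from $1-\eta$ to $\eta$ in $J-2$ equal steps. Hence $1\in R_J$.

Now suppose that $\eta>\frac12$. Then $\eta\to1-\eta\to\eta$. So $\eta\in R_J$ for all odd $J$, and $1\in R_J$ for all odd $J\ge3$. The case $J=1$ occurs only for $\eta=1$, where $1\to0$.

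For even $J$, the hypothesis gives $\eta<1$ and $J\ge2m$, where $m=\lceil\eta/(1-\eta)\rceil$. For $1\le i<m$, substitution in \eqref{step} shows that
\[
\eta-i(1-\eta)\ \to\ i(1-\eta)/\eta\ \to\ \eta-(i-1)(1-\eta).
\]
Thus $R_{2m-1}$ contains $\eta-(m-1)(1-\eta)$, which is at most $1-\eta$. It also contains $\eta$, and hence $1-\eta$. Inserting the cycle $1-\eta\to\eta\to1-\eta$ as often as needed gives $1-\eta\in R_{J-1}$. So $1\in R_J$.

(ii) By (i), $1\in R_{J-1}\cap R_J$. Since $0\to1$, the interval $R_J$ contains both $0$ and $1$.
\end{proof}

\begin{pro}\label{pro:oblique}
Let $\omega_1U_1+\omega_2U_2=k$. There is an $O(\kappa)$-admissible stencil with $k$ vectors in each of the following cases:
\begin{enumerate}
\item[(a)] $U_1=U_2$, and $J=k-1$ satisfies the hypothesis of Lemma \ref{lem:path}(i);
\item[(b)] $\eta<1$ and $\omega\min\{U_1,U_2\}\ge J_0+4$.
\end{enumerate}
\end{pro}
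\begin{proof}
Define
\begin{gather*}
k_1=\lceil\omega_1\max\{U_1-U_2,0\}\rceil,\qquad t_1=U_1-k_1/\omega_1,\qquad k_2=\lfloor\omega_2(U_2-t_1)\rfloor+1,\\
t_0=U_2-(k_2-1)/\omega_2,\qquad b_1=1-\omega_2(t_0-t_1)\in(0,1],\qquad J=k-k_1-k_2=\omega t_1-b_1 .
\end{gather*}
In case (a), $b_1=1$ and $J=k-1$. In case (b), $t_1\ge\min\{U_1,U_2\}-1/\omega_1$, so $J\ge J_0+1$. In both cases Lemma \ref{lem:path} gives a path $b_1\to\dots\to b_{J+1}=0$. Put $B_0=1$ and, for $1\le j\le J$,
\[
\delta_j=\frac{1+b_j-b_{j+1}}{1+\eta},\qquad B_j=1+b_j-\delta_j=b_{j+1}+\eta\delta_j,\qquad t_{j+1}=t_j-\frac{\delta_j}{\omega_1}.
\]
Condition \eqref{step} and these definitions give
\begin{equation}\label{delta}
b_j\le\delta_j\le1,\qquad\eta\delta_j\le b_j,\qquad b_j\le B_j\le1,\qquad B_{j-1}-\omega_2(t_{j-1}-t_j)=b_j .
\end{equation}
Moreover $\sum_j\delta_j=(J+b_1)/(1+\eta)=\omega_1t_1$, so $t_{J+1}=0$.

Let $y_j=M_2(t_j)\kappa^{(B_j-1)/2}$ for $0\le j\le J$. Then $y_0\ge1$ and $(y_j/y_{j-1})^2=\kappa^{\,t_{j-1}-t_j+B_j-b_j}\ge1$. Thus $1\le y_j\le M_2(t_j)$. Our stencil is $\mathcal C(k_1,k_2)$ together with
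\[
v_j=\big(\rd{M_1(t_j)},\ (-1)^j\rd{y_j}\big),\qquad1\le j\le J .
\]
We write $v_0=(0,\rd{y_0})$ for the last vertical vector of $\mathcal C(k_1,k_2)$. For $0\le j\le J$, the weight of $v_j$ is at least $\kappa^{1+t_j}$.

We verify \eqref{goal}. For $t\ge t_1$ it follows from Lemma \ref{lem:cross}. The stencil contains $(0,1)$, and it contains $(1,0)$ if $r>s$. So if $|\theta_1|,|\theta_2|>\frac14$, then $Q(\theta)\ge\max\{r,s\}/16\ge F(\theta)/16$, which is enough.

In the remaining case, $\min\{|\theta_1|,|\theta_2|\}\le\frac14$ and $t_{j+1}\le t\le t_j$ for some $j\ge1$. For $i\in\{j-1,j\}$, \eqref{small} gives $|v_i\cdot\theta|\le\frac34$, and hence $\|v_i\cdot\theta\|\ge|v_i\cdot\theta|/3$. The vector $\xi=(M_1(t)\theta_1,M_2(t)\theta_2)$ has length $\asymp1$. Write
\[
\kappa^{(1+t_i-t)/2}\,v_i\cdot\theta=a_i\xi_1+(-1)^ic_i\xi_2,\qquad a_i,c_i\ge0 .
\]
It suffices to show that the $2\times2$ matrix of these two linear forms has smallest singular value $\gtrsim1$. With $u=\omega_1(t_j-t)\in[0,\delta_j]$, we have
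\[
a_j^2\asymp\kappa^{1-u},\qquad a_{j-1}\lesssim a_j,\qquad c_j^2\asymp\kappa^{B_j-\eta u},\qquad c_{j-1}^2\asymp\kappa^{b_j-\eta u}.
\]
By \eqref{delta}, $a_j\gtrsim1$ and $c_{j-1}\gtrsim1$. Also $a_jc_{j-1}\gtrsim c_j$, because $1-u+b_j\ge B_j$. Since the signs alternate, the determinant has modulus $a_jc_{j-1}+a_{j-1}c_j\ge a_jc_{j-1}$. It is therefore at least a constant times every entry. The smallest singular value is the modulus of the determinant divided by the spectral norm, so it is $\gtrsim1$.
\end{proof}

Case (a) does not cover odd $k$ with $\eta$ close to $1$. There Proposition \ref{pro:parity} is sharp, and one oblique vector suffices.

\begin{pro}\label{pro:odd}
Let $k=2\ell+1\ge3$, $\eta>\ell/(\ell+1)$ and $U_1=U_2=U=(k+\ell/\omega_2)/(1+\omega)$. Then $U>\ell/\omega_2$. With $M=M_2(\ell/\omega_2)$, the following $k$ vectors form an $O(\kappa)$-admissible stencil:
\[
(0,1),\qquad v=(1,\rd M),\qquad(\rd{M_1(j/\omega_1)},0)\ \ (1\le j\le\ell),\qquad(0,\rd{M_2(j/\omega_2)})\ \ (1\le j<\ell).
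\]
\end{pro}
\begin{proof}
Put $\tau_i=\ell/\omega_i$. We have $(1+\omega)(U-\tau_2)=\ell+1-\ell/\eta>0$, so $\tau_1\le\tau_2<U$. By the definition of $U$,
\begin{equation}\label{bal}
\omega_1(U-\tau_1)+(1+\omega_2)(U-\tau_2)=1,\qquad\text{and so}\qquad M^2=\kappa^{1-\omega_1(U-\tau_1)} .
\end{equation}
Note that $t\le U$, because $F\le r$. Write $Q(\theta)=\varepsilon^2\kappa^t$ with $\varepsilon\ge0$. We show that $X+Y\lesssim\varepsilon$, which implies \eqref{goal}.

For $t\le\tau_1$, \eqref{single} gives $X\lesssim\varepsilon$. Let $t>\tau_1$. The vector $(0,1)$ has weight $r$, and $v$ has weight at least $rM^{-\beta}=\kappa^{1+\tau_2}$. Hence
\[
|\theta_1|\le\|v\cdot\theta\|+M|\theta_2|\le2M\big(Q(\theta)/r\big)^{1/2}.
\]
By \eqref{bal}, this gives $X^2\le4\varepsilon^2\kappa^{\omega_1(\tau_1-t)}\le4\varepsilon^2$.

We turn to $Y$. By \eqref{bal}, $U-\tau_2\le1/\omega_2$. So the vertical vectors and \eqref{single} give $Y\lesssim\varepsilon$, unless $\tau_2-1/\omega_2\le t\le\tau_2$. In that range $\rd M|\theta_2|\le\frac12$ by \eqref{small}, and so $\rd M|\theta_2|\le\|v\cdot\theta\|+|\theta_1|$. Therefore
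\[
Y\lesssim\kappa^{(\tau_2-t)/\beta}\Big(\varepsilon\,\kappa^{(t-1-\tau_2)/2}+X\kappa^{-(U-t)/\alpha}\Big)\le\varepsilon\,\kappa^{(\omega_2(\tau_2-t)-1)/2}+X\lesssim\varepsilon ,
\]
where the middle step uses $\alpha\le\beta$ and $\tau_2<U$.
\end{proof}

\subsection{The optimal condition number}
Proposition \ref{pro:red} translates the results on stencils into results on $K_k$. In the following statements $A$ is the matrix of Section \ref{sec:setting}, $1<\alpha\le\beta<2$, and $k\ge1$ is fixed.

\begin{theorem}\label{thm:all}
For all step sizes, $K_k\gtrsim L_k$ and $K_{k+1}\lesssim L_k$, with $L_k$ as in \eqref{Lk}.
\end{theorem}
\begin{proof}
For a $\kappa$-admissible stencil with at most $k$ vectors, Proposition \ref{pro:lower}(b) gives $(r/\kappa)^{\omega_1}\lesssim\kappa^k$ and $(s/\kappa)^{\omega_2}\lesssim\kappa^k$. The product of the two left-hand sides is also $\lesssim\kappa^k$. If \eqref{big} holds, this is part (a), and otherwise one of the two factors is $\lesssim1$. Hence $\kappa\gtrsim L_k$.

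For the upper bound take $\kappa=2L_k$. The numbers $x_i=\omega_i\max\{U_i,0\}$ then satisfy $x_1+x_2\le k$. So $\mathcal C(\lceil x_1\rceil,\lceil x_2\rceil)$ has at most $k+1$ vectors, and Lemma \ref{lem:cross} applies.
\end{proof}

\begin{theorem}\label{thm:equal}
If $r>1$ and $s/r$ lies between two fixed positive constants, then $K_k\asymp r^{\rho_k}$, with $\rho_k$ as in \eqref{rho}. The implied constants also depend on the bounds for $s/r$.
\end{theorem}
\begin{proof}
Replacing $s$ by $r$ changes $F$ by bounded factors, so we may work with $s=r$. Consider a $\kappa$-admissible stencil with at most $k$ vectors. If \eqref{big} fails, then $\kappa\gtrsim r\ge r^{\rho_k}$. If it holds, Propositions \ref{pro:lower}(a) and \ref{pro:parity} give $\kappa\gtrsim r^{\rho_k}$.

For $k=1$ we have $\rho_1=1$, and $P=I$ gives the upper bound. Let $k\ge2$ and $\ell=\lfloor k/2\rfloor$. We take $\kappa=r^{1/(1+U)}$, with $U$ and the stencil chosen as follows.
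\begin{enumerate}
\item If $(k-1)\eta\le1$, take $U=(k-1)/\omega_1$ and $\mathcal C(k-1,1)$.
\item If $(k-1)\eta>1$, and $k$ is even or $\eta\le\ell/(\ell+1)$, take $U=k/\omega$ and use Proposition \ref{pro:oblique}(a).
\item If $k$ is odd and $\eta>\ell/(\ell+1)$, take $U=(k+\ell/\omega_2)/(1+\omega)$ and use Proposition \ref{pro:odd}.
\end{enumerate}
In each case the stencil is $O(\kappa)$-admissible, and $1/(1+U)$ is one of the three terms in \eqref{rho}. So $K_k\lesssim r^{\rho_k}$.
\end{proof}

We call $P$ \emph{cross-shaped} if it couples only grid points on a common horizontal or vertical line. Every Kronecker sum $I\otimes P_1+P_2\otimes I$ is cross-shaped.

\begin{cor}\label{cor:cross}
Under the assumptions of Theorem \ref{thm:equal}, the infimum of $\cond(P,A)$ over cross-shaped $P\in\mathcal D_k$ is $\asymp r^{\rho_k^+}$, where
\[
\rho_k^+=\frac1{1+U^+},\qquad U^+=\max_{k_1+k_2=k}\min\Big\{\frac{k_1}{\omega_1},\frac{k_2}{\omega_2}\Big\}\quad(k_1,k_2\in\Z_{\ge0}).
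\]
We have $\rho_k^+>\rho_k$ if and only if $k\omega_2/\omega$ is a noninteger larger than $1$.
\end{cor}
\begin{proof}
For cross-shaped $P$, the stencil of Proposition \ref{pro:red}(ii) lies on the axes. The first claim then follows from Proposition \ref{pro:lower}(b) and Lemma \ref{lem:cross}.

The inequality $k\omega_2/\omega\le1$ means $(k-1)\eta\le1$, and then $U^+\ge(k-1)/\omega_1$. If $k\omega_2/\omega$ is an integer, then $U^+=k/\omega$. In both situations $\rho_k^+\le\rho_k$, so the exponents agree. Otherwise we are in case 2 or case 3 of the preceding proof. We have $U^+<k/\omega$ and $U^+\le\ell/\omega_2$, so $U^+$ is smaller than the value $U$ reached there.
\end{proof}

\begin{theorem}\label{thm:large}
Let $\alpha<\beta$ and $r,s>1$. Put $L=(r^{\omega_1}s^{\omega_2})^{1/(k+\omega)}$ and $c_0=1+(J_0+4)/\omega$, with $J_0$ as in Lemma \ref{lem:path}. If $\min\{r,s\}\ge L^{c_0}$, then $K_k\asymp L_k\asymp L$.
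\end{theorem}
\begin{proof}
For $\kappa=L$ we have $\omega_1U_1+\omega_2U_2=k$ and $\omega\min\{U_1,U_2\}\ge J_0+4$. Proposition \ref{pro:oblique}(b) gives $K_k\lesssim L$. Theorem \ref{thm:all} gives $K_k\gtrsim L_k\ge L$.
\end{proof}

\section{Examples}\label{sec:ex}
The values in this section come from the theorems, not from numerical experiments. Table \ref{tab} lists the exponents for the first two examples, in which $r=s$.

\begin{table}[ht]
\centering
\caption{Exponents of $r$ for the best cross-shaped preconditioner ($\rho_k^+$) and the best preconditioner in $\mathcal D_k$ ($\rho_k$).}\label{tab}
\smallskip
\begin{tabular}{llccccc}
\toprule
&nonzero diagonals&5&7&9&11&13\\
\midrule
$\alpha=\beta=3/2$&$\rho_k^+$&$1/4$&$1/4$&$1/7$&$1/7$&$1/10$\\
&$\rho_k$&$1/4$&$5/23$&$1/7$&$5/38$&$1/10$\\
\midrule
$\alpha=6/5,\ \beta=3/2$&$\rho_k^+$&$2/5$&$1/4$&$1/4$&$2/11$&$1/7$\\
&$\rho_k$&$2/5$&$1/4$&$1/5$&$1/6$&$1/7$\\
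\bottomrule
\end{tabular}
\end{table}

\subsection{Example 1}
Let $\alpha=\beta=3/2$. A cross-shaped preconditioner gains nothing in order when five diagonals are increased to seven. The stencil $(0,1)$, $(1,m)$, $(m,0)$ with $m=\rd{r^{2/23}}$ lowers the condition number from $r^{1/4}$ to $r^{5/23}$. No SPD matrix with seven diagonals achieves a smaller order. Here the lower bound needs Proposition \ref{pro:parity}, since Theorem \ref{thm:all} gives only $r^{2/11}$.

\subsection{Example 2}
Let $\alpha=6/5$ and $\beta=3/2$. Then $\omega=1$, $\eta=\frac12$, and $\rho_k=1/(k+1)$ for all $k\ge3$. For $k=4$, the path $1\to\frac12\to\frac12\to0$ produces the optimal stencil
\[
(0,1),\qquad(1,-1),\qquad\big(\rd{r^{1/4}},\rd{r^{11/60}}\big),\qquad\big(\rd{r^{5/12}},-\rd{r^{17/60}}\big).
\]

\subsection{Example 3}
Take $n_1=n_2=n$ and $\Delta t\asymp1/n$, as in the experiments of \cite{MDDM}. Then $r\asymp n^{\alpha-1}$ and $s\asymp n^{\beta-1}$. If $\alpha=\beta$, Theorem \ref{thm:equal} applies for every $k$. If $\alpha\ne\beta$, then $c_0$ does not depend on $k$, so the hypothesis of Theorem \ref{thm:large} holds for $k\ge k_0(\alpha,\beta)$ and large $n$. For these $k$,
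\[
K_k\asymp n^{\frac{\omega_1(\alpha-1)+\omega_2(\beta-1)}{k+\omega}} .
\]

Now let $\mathcal P_2$ be the shifted five-point Laplacian of \cite[Section 4.3]{MDDM}, for constant coefficients. After multiplication by $r$, its symbol is $\asymp1+r\|\theta_1\|^2+s\|\theta_2\|^2$, which corresponds to $\mathcal C(1,1)$. Proposition \ref{pro:lower}(b) and Lemma \ref{lem:cross} give
\[
\cond(\mathcal P_2,A)\asymp G:=\max\{1,\ r^{1-\alpha/2},\ s^{1-\beta/2}\}.
\]
Proposition \ref{pro:lower}(a) with $k=2$ gives $K_2\gtrsim\min\{r,s,G\}$. Hence $\mathcal P_2$ has optimal order in $\mathcal D_2$ whenever $\min\{r,s\}\gtrsim G$. This covers the pairs of orders $\{1.6,1.8\}$ and $\{1.8,1.9\}$ tested in \cite{MDDM}, for which $K_2\asymp n^{0.12}$ and $K_2\asymp n^{0.08}$ respectively.

The rate stated in \cite{MDDM} is $N^{(2-\gamma)/2}=n^{2-\gamma}$ with $\gamma=\max\{\alpha,\beta\}$. It would imply slow growth as soon as one order is close to $2$. This fails in general, and no other SPD matrix with five diagonals repairs it. For $\alpha=1.5$ and $\beta=1.95$ the stated rate is $n^{0.05}$, whereas $K_2\asymp n^{1/8}$.

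\section{Conclusions}\label{sec:concl}
For the symmetric two-dimensional CN-WSGD matrix, we have determined the order of the best condition number that an SPD preconditioner with $2k+1$ diagonals can reach. The answer is exact for every fixed $k$ when the mesh ratios are comparable, and for unequal orders under the hypothesis of Theorem \ref{thm:large}. In all other cases it is exact up to one pair of diagonals. Nonconstant entries and mixed signs do not improve the order, but oblique offsets often do.

The exact order for small $k$ and noncomparable mesh ratios remains open in general. So does the case of nonsymmetric matrices or preconditioners. Our estimates concern condition numbers, with constants that depend on $k$. They do not give lower bounds on Krylov iteration counts, and we have not studied the cost of solving with the oblique stencils. A multigrid method adapted to these stencils would be the natural next step.

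\end{document}
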